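# Tight Limits for Robustly Learning Monotone Generalized Linear Models with Several Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zarifis, Wang, Diakonikolas and Diakonikolas proved that a Generalized Linear Model (GLM) with any monotone Lipschitz activation can be agnostically learned within a constant factor under the Gaussian distribution. We determine how far this theorem extends to a fixed number of outputs. We describe a class of activations by a convex set containing their Jacobians, and define a modulus $\mu$ that measures how nearly two such Jacobians can cancel. Under a rank-one condition on the set, the optimal error of efficient statistical query algorithms is $\Theta(\mu(\sqrt{\mathrm{OPT}})^2)$.

As a consequence, activations that are monotone along a prescribed set of axes admit a constant-factor learner *if and only if that set is finite*. Already with two outputs, every rate $\mathrm{OPT}^{\theta}$ with $1/2\le\theta\le1$ is optimal for some class of monotone activations. Under a standard lattice assumption, no polynomial-time algorithm improves these exponents.

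## 1 Introduction

A GLM with $k$ outputs is a function $x\mapsto\sigma(W^*x)$, where the activation $\sigma:\mathbb R^k\to\mathbb R^k$ is known and the matrix $W^*\in\mathbb R^{k\times d}$ is not. We call $\sigma$ *monotone* if it is the gradient of a convex function. For $k=1$ this is the usual notion, and for larger $k$ the standard example is softmax. With clean labels the number of outputs matters little: GLMtron [KKSK11] learns monotone Lipschitz GLMs with one output, and the same convex surrogate works for several [AKKSV14].

With adversarial labels, the general guarantee for this surrogate is of order $\sqrt{\mathrm{OPT}}$; see [GGKS23]. For one output and Gaussian marginals, Zarifis, Wang, Diakonikolas and Diakonikolas [ZWDD25] achieved $O(\mathrm{OPT})$ for every monotone Lipschitz activation. After rescaling, their hypothesis is the pointwise constraint $\sigma'\in[0,1]$. We study all convex constraints of this kind.

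Throughout, $k$ is fixed. A *Jacobian set* is a compact convex set $\mathcal K\ni0$ of $k\times k$ matrices of operator norm at most $1$. Let $\mathcal M(\mathcal K)$ be the class of $C^1$ maps $\sigma$ with $\nabla\sigma(z)\in\mathcal K$ for all $z$.

**Problem 1.1 (Robustly Learning GLMs with $k$ Outputs).** The learner knows $\sigma\in\mathcal M(\mathcal K)$ and has access to a distribution $\mathcal D$ of $(x,y)\in\mathbb R^d\times\mathbb R^k$ with $x\sim\mathcal N(0,I)$. It must find a hypothesis $h$ whose loss $\mathcal L(h)=\mathbf E|h(x)-y|^2$ is small in terms of
$$\mathrm{OPT}=\min_{\|W\|\le1}\mathbf E|\sigma(Wx)-y|^2 .$$
The learner is *proper* if $h(x)=\sigma(Wx)$ with $\|W\|\le1$. It is *constant-factor* if, given $\epsilon$, it achieves $\mathcal L(h)\le C\,\mathrm{OPT}+\epsilon$ with $C$ depending only on $\mathcal K$.

> *Which constraints on the Jacobian allow efficient constant-factor learning, and what is the best error under the others?*

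Both answers are expressed through one quantity.

**Definition 1.2 (Cancellation Modulus).** For $\eta\ge0$, let
$$\mu(\eta)=\eta+\max\{|Hv|:\ H,H'\in\mathcal K,\ |v|\le1,\ |(H+H')v|\le\eta\}.$$

Our theorems apply to every Jacobian set that *splits* (Definition 2.1). This includes every convex hull of matrices of rank at most one, and every Jacobian set of $2\times2$ symmetric positive semidefinite (PSD) matrices. The main lower bound is in the statistical query (SQ) model and allows improper hypotheses.

**Theorem 1.3 (Lower Bound).** There are $c,d_0>0$, depending only on $k$, with the following property. Let $\mathcal K$ split, let $\eta\in(0,1]$, let $m\ge1$ be an integer, and let $d\ge\max(m^3,d_0)$. Then some $\sigma\in\mathcal M(\mathcal K)$ is hard in the following sense. Any SQ algorithm that, whenever $\mathrm{OPT}\le\eta^2$, achieves
$$\mathcal L(h)\le c\,\mu(\eta)^2/m$$
with probability $2/3$ must use $2^{\Omega(\sqrt d)}$ queries or a query of tolerance below $7\eta^{-1/2}d^{-m/8}$.

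Taking $m$ constant shows that an algorithm of any fixed polynomial complexity incurs error $\Omega(\mu(\eta)^2)$. This is tight for every splitting set and at every noise level.

**Theorem 1.4 (Matching Algorithm).** There is a proper SQ learner with sample size and running time $d^{O(1)}(1/\epsilon)^{O_k(1)}$ such that, for every splitting $\mathcal K$ and every $\sigma\in\mathcal M(\mathcal K)$, with probability at least $2/3$,
$$\mathcal L(h)\le C_k\,\mu\big(\sqrt{\mathrm{OPT}+\epsilon}\big)^2 .$$
The learner does not need to know $\mathcal K$.

For a nonempty closed set $A$ of unit vectors, let $\mathcal K_A=\mathrm{conv}(\{0\}\cup\{aa^\top:a\in A\})$. We say that the members of $\mathcal M(\mathcal K_A)$ are *monotone along the axes $A$*.

**Corollary 1.5 (The Extent of Constant-Factor Learning).**

1. A splitting set admits an efficient constant-factor SQ learner if and only if $\mu(\eta)=O(\eta)$.
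2. The set $\mathcal K_A$ admits one if and only if $A$ is finite. If $A$ is infinite, any constant factor requires SQ complexity $d^{\Omega(1/\sqrt\epsilon)}$ for a sequence $\epsilon\to0$ and large $d$. Complexity $d^{O(1/\sqrt\epsilon)}$ suffices for some constant factor.
3. For each $\theta\in[1/2,1]$, there is a class of monotone activations with two outputs for which the optimal error of efficient SQ algorithms is $\Theta(\mathrm{OPT}^\theta)$ in the range $\mathrm{OPT}\le1$.

The case $A=\{1\}$ is the setting of [ZWDD25]. The finite set $A=\{(e_i-e_j)/\sqrt2:i<j\}$ covers softmax, whose Jacobian is $\sum_{i<j}\sigma_i\sigma_j(e_i-e_j)(e_i-e_j)^\top$. The whole sphere gives, up to scaling, all smooth monotone Lipschitz activations. Thus monotonicity alone stops being sufficient at $k=2$. Theorem 3.3 extends the lower bound, with an arbitrarily small loss in the exponent, to all polynomial-time algorithms.

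**Comparison to Prior Work.** The guarantee of [ZWDD25] was extended to unknown scalar activations in [WZDD25]. The earlier lower bounds for monotone activations that we know of concern ratios close to one [DKPZ21, DKR23], non-Gaussian marginals [DKMR22], or correlational queries only [GV24]. Hardness for oscillating scalar activations is due to [SZB21, DPLB24], and we build on both papers.

For multi-index models, [DIKZ25, DIKR25] give algorithms and SQ lower bounds in terms of moment conditions. Their general algorithms are exponential in $1/\epsilon$. For multiclass linear classifiers under the zero-one loss, [DIM26] obtains improper learners with a constant factor for three classes, and with error $\tilde O(k^{3/2}\sqrt{\mathrm{OPT}})$ in general. Their time is polynomial in $k$, whereas ours is not. For $k=1$, our dependence on $1/\epsilon$ is much worse than that of [ZWDD25].

**Remark.** The normalization loses no generality. For Lipschitz constant $b$ and weight bound $w$, replace $\sigma(z)$ by $\sigma(wz)/(bw)$, rescale the labels, and replace $\epsilon$ by $\epsilon/(bw)^2$. The algorithms also cover Lipschitz activations whose Jacobian lies in $\mathcal K$ almost everywhere, because their mollifications lie in $\mathcal M(\mathcal K)$ and converge uniformly.

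**Organization.** Section 2 proves two structural results about the modulus. Section 3 contains the lower bounds, and Section 4 the matching algorithms. Section 5 proves Corollary 1.5.

### 1.1 Technical Overview

**Hiding an Oscillation.** Let $a,a'$ be unit vectors at a small distance $\delta$, and let $\chi$ be any $1$-Lipschitz function. The map
$$z\mapsto a\,\big(a\cdot z+\chi(a\cdot z)\big)+a'\,(a'\cdot z)$$
is a sum of two monotone neurons. In the direction of $a-a'$, its linear terms cancel up to order $\delta^2$, while the remaining term can vary by order $\delta$. An adversary can therefore erase the linear part at cost $\delta^4$ and leave an arbitrary scalar problem at squared scale $\delta^2$. The modulus records the best cancellation of this kind. Oscillations along rank-one directions are a classical device in the calculus of variations [BJ87].

**Exact Moment Matching.** The noise budget can be far smaller than the hidden function, so that function must be hard with essentially noiseless labels. Deterministic activations whose level sets match $m$ Gaussian moments exist by [DPLB24]. We construct one with the optimal variance $\Omega(1/m)$ for Lipschitz constant $1$. The level sets of a sine wave match these moments approximately, and a small change of variable makes the match exact.

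**Ruling Out Other Obstructions.** We show that if a restriction of the activation has small correlation with linear functions, then the modulus bounds its oscillation on a ball. A learner with larger error therefore sees either a first-order signal or residuals concentrated far from the origin. Each yields a direction correlated with the unknown weights. We then guess an update, which with constant probability shrinks a determinant by a constant factor.

Label-dependent PCA appears in [CM20, GV24], and filtering in [DKKLMS16]. Conditional first moments, and the use of logarithmically many random guesses, appear in [WZDD25].

### 1.2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|F\|_{L_2}^2=\mathbf E|F|^2$. Unless stated otherwise, constants in $O(\cdot)$ and $\lesssim$ depend only on $k$. For a subspace $V$, let $P_V$ be the orthogonal projection and $x_V$ the coordinates of $x$ in an orthonormal basis of $V$.

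**Gaussian Space.** Let $\varphi$ be the standard normal density and $\mathrm{he}_j$ the orthonormal Hermite polynomials. For unit vectors $u,u'$, we have $\mathbf E[\mathrm{he}_i(u\cdot x)\mathrm{he}_j(u'\cdot x)]=\mathbb 1\{i=j\}(u\cdot u')^j$. For Lipschitz $F$, Stein's lemma gives $\mathbf E[F(x)x^\top]=\mathbf E\nabla F$. If $F_{\ge D}$ is the part of the Hermite expansion of degree at least $D$ in $x_V$, then
$$\|F_{\ge D}\|_{L_2}^2\le \mathbf E\|\nabla F\,P_V\|_F^2/D. \tag{1}$$

**Statistical Queries.** A query is a function $q(x,y)\in[-1,1]$. The oracle returns any number within the tolerance $\tau$ of $\mathbf E q$. An SQ algorithm is *efficient* if the number of queries and $1/\tau$ are polynomial in $d$ and $1/\epsilon$.

**The Modulus.** The function $\mu$ is nondecreasing. Scaling $v$ shows that
$$\mu(t\eta)\le t\mu(\eta)\qquad(t\ge1). \tag{2}$$
Scaling the matrices shows that, for $t>0$ and $|v|\le1$,
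$$X,X'\in t\mathcal K,\quad |(X+X')v|\le t\eta\quad\Longrightarrow\quad|Xv|\le t\mu(\eta). \tag{3}$$
We also use $s\mathcal K\subseteq s\mathcal K+t\mathcal K=(s+t)\mathcal K$ for $s,t\ge0$.

## 2 Cancellation and Its Effect on the Activation

This section shows that $\mu(\eta)$ is the amount of oscillation that can be hidden behind a linear signal of size $\eta$.

### 2.1 Embedding Arbitrary Scalar Activations

**Definition 2.1 (Splitting).** A Jacobian set $\mathcal K$ *splits* if, for all $H,H'\in\mathcal K$ with sum $\bar H$, we can write
$$H=s\bar H+\sum_{i=1}^{k^2+1}R_i,\qquad |s|\le1,\quad\operatorname{rank}R_i\le1,\quad \bar H\pm R_i\in3\mathcal K .$$

**Lemma 2.2.** A Jacobian set splits if it is the convex hull of matrices of rank at most one, or if it consists of $2\times2$ PSD matrices.

*Proof.* In the first case, Carathéodory's theorem writes $H$ as a convex combination $\sum_i\lambda_iM_i$ of $k^2+1$ such matrices. Take $s=0$ and $R_i=\lambda_iM_i$. Both $R_i$ and $H-R_i$ lie in $\mathcal K$, so $\bar H\pm R_i\in3\mathcal K$.

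In the second case, take the largest $s\in[0,1]$ for which $R=H-s\bar H$ is PSD. If $s<1$, then $R$ is singular by maximality. If $s=1$, then $R=-H'=0$. So $R$ has rank at most one. Finally,
$$\bar H+R=(2-s)H+(1-s)H',\qquad \bar H-R=sH+(1+s)H',$$
and in each expression the coefficients are nonnegative with sum at most $3$. ∎

Some condition of this type is necessary. The matrices that multiply by a complex number of modulus at most one form a Jacobian set with $\mu\ge1$. Yet all the corresponding activations are affine, by Liouville's theorem.

**Proposition 2.3 (Embedding).** Let $\mathcal K$ split and $\mu(\eta)>3\eta$. There is a vector $b$ with $|b|\gtrsim\mu(\eta)$ such that every $C^1$ function $\chi$ with $|\chi'|\le1$ has an associated $\sigma\in\mathcal M(\mathcal K)$ with the following property. If $u$ is a unit vector and $\|Y-\chi(u\cdot x)\|_{L_2}\le\eta/2$, then the labels $y=bY/3$ have $\mathrm{OPT}\le\eta^2$.

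Moreover, any hypothesis $h$ gives a scalar hypothesis $\tilde h=3\,b\cdot h/|b|^2$ with
$$\mathbf E(\tilde h-Y)^2\lesssim\mathcal L(h)/\mu(\eta)^2. \tag{4}$$

*Proof.* Let $H,H',v$ attain the maximum in Definition 1.2, and split $H$. Then $|\sum_iR_iv|\ge\mu(\eta)-2\eta\ge\mu(\eta)/3$. Hence some $R=R_i$ has $|Rv|\gtrsim\mu(\eta)$. Write $R=b\xi^\top$ with $\xi\cdot v=1$. Then $b=Rv$ and $|b|\le\|R\|\le3$. Define
$$\sigma(z)=\tfrac13\big(\bar Hz+b\,\chi(\xi\cdot z)\big).$$
Its Jacobian $\frac13(\bar H+\chi'R)$ is a convex combination of $\frac13(\bar H\pm R)$, so it lies in $\mathcal K$. For $W=vu^\top$,
$$\sigma(Wx)-y=\tfrac13(u\cdot x)\bar Hv+\tfrac13b\,\big(\chi(u\cdot x)-Y\big).$$
This has $L_2$ norm at most $\eta/3+\eta/2\le\eta$. Projecting $h-y$ onto $b$ gives (4). ∎

### 2.2 Bounding the Oscillation

**Proposition 2.4 (Main Structural Result).** Let $\mathcal K$ split and $\sigma\in\mathcal M(\mathcal K)$. Let $f(g)=\sigma(z+Bg)$, where $z\in\mathbb R^k$, $B\in\mathbb R^{k\times r}$, $\|B\|\le1$ and $1\le r\le k$. For standard Gaussian $g$, put $s=\|\mathbf E[f(g)g^\top]\|_F$. Then, for every radius $r_0$,
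$$\sup_{|g_0|\le r_0}|f(g_0)-\mathbf Ef|\le C(k,r_0)\,\mu(s).$$

Let $J(g)=\nabla\sigma(z+Bg)$ and $\bar H=\mathbf EJ$, so that $s=\|\bar HB\|_F$ by Stein's lemma. We first express $J$ through finitely many rank-one matrices, using a barycentric spanner [AK08].

**Lemma 2.5.** We can write $J(g)=c_0(g)\bar H+\sum_{i=1}^nc_i(g)R_i$, where $n=O(1)$, every $\mathbf E|c_i|$ is $O(1)$, and the $R_i$ are fixed matrices of rank at most one with $\bar H\pm R_i\in3\mathcal K$.

*Proof.* Let $\mathcal Z=\{\mathbf E[\theta(g)J(g)]:0\le\theta\le1\}$. For every $H\in\mathcal Z$, both $H$ and $\bar H-H$ lie in $\mathcal K$. A linear functional that vanishes on $\mathcal Z$ vanishes on $J(g)$ almost everywhere, and hence everywhere by continuity. So $J$ takes values in $\operatorname{span}\mathcal Z$.

Among the bases of this span contained in $\mathcal Z$, choose one, $(H_j)$, whose absolute determinant is at least half the supremum. By Cramer's rule, every element of $\mathcal Z$ has coordinates in $[-2,2]$. Write $J(g)=\sum_j\ell_j(g)H_j$. Taking $\theta=\mathbb 1\{\ell_j>0\}$ and $\theta=\mathbb 1\{\ell_j<0\}$ gives $\mathbf E|\ell_j|\le4$. Now apply Definition 2.1 to each pair $(H_j,\bar H-H_j)$. ∎

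*Proof of Proposition 2.4.* Constants here may also depend on $r_0$. Write $R_iB=b_i\xi_i^\top$ with $|\xi_i|=1$.

We use the Maurey–Pisier rotation [Pis86]. Let $g'$ be an independent copy of $g$, and put $g_\alpha=g\sin\alpha+g'\cos\alpha$. Then $g_\alpha$ and its derivative $\dot g_\alpha$ are independent standard Gaussians, and
$$f(g)-\mathbf Ef=\mathbf E_{g'}\int_0^{\pi/2}J(g_\alpha)B\dot g_\alpha\,d\alpha .$$
Substituting Lemma 2.5 gives
$$f(g)-\mathbf Ef=e(g)+\sum_it_i(g)b_i,\qquad \mathbf E|e|\lesssim s,\quad\mathbf E|t_i|\lesssim1 .$$
Here $t_i(g)=\mathbf E_{g'}\int c_i(g_\alpha)(\xi_i\cdot\dot g_\alpha)\,d\alpha$, and $e$ is the term containing $\bar H$.

Fix $g_0$, and draw $p$ uniformly from the unit ball. The points $g_0\pm p$ have density $O(1)$ relative to the Gaussian. Also, $\Pr[|\xi_i\cdot p|\le t]=O(t)$. By Markov's inequality and a union bound, some $p$ satisfies, for all $i$ and both signs,
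$$|e(g_0\pm p)|\lesssim s,\qquad|t_i(g_0\pm p)|\lesssim1,\qquad|\xi_i\cdot p|\gtrsim1 .$$
Put $v=Bp$. Then $|v|\le1$, $|\bar Hv|\le s$ and $b_i=R_iv/(\xi_i\cdot p)$. Therefore
$$f(g_0\pm p)-\mathbf Ef=e_\pm+\sum_it_i^\pm R_iv,\qquad|e_\pm|\lesssim s,\quad|t_i^\pm|\le T=O(1). \tag{5}$$
Applying (3) to $\bar H+R_i$ and $\bar H-R_i$ gives $|R_iv|\lesssim\mu(s)$. Hence $|f(g_0-p)-\mathbf Ef|\lesssim\mu(s)$.

It remains to pass from $g_0-p$ to $g_0$. Averaging $J$ along segments gives $H_-,H_+\in\mathcal K$ with
$$f(g_0)-f(g_0-p)=H_-v,\qquad f(g_0+p)-f(g_0)=H_+v .$$
Define
$$X'=H_++\sum_i\big(2T\bar H-(t_i^+-t_i^-)R_i\big).$$
Each term of the sum lies in $6T\mathcal K$, so $X'\in(1+6nT)\mathcal K$. By (5),
$$(H_-+X')v=e_+-e_-+2nT\,\bar Hv ,$$
which has norm $O(s)$. Now (3) yields $|H_-v|\lesssim\mu(s)$. ∎

## 3 Lower Bounds via Exact Moment Matching

Theorem 1.3 follows by embedding the scalar activation below. By (1), its variance is within a constant factor of the largest possible.

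**Proposition 3.1 (A Hard Lipschitz Activation).** There is an absolute constant $C_0\ge1$ such that the following holds for every $m\ge1$, with $\omega=\sqrt{C_0m}$ and $g\sim\mathcal N(0,1)$. Some smooth $\chi$ satisfies $|\chi'|\le1$, $|\chi|\le1/(2\omega)$, $\operatorname{Var}\chi(g)\ge1/(9\omega^2)$, and
$$\mathbf E[\mathrm{he}_j(g)\mid\chi(g)]=0\qquad(1\le j\le m).$$

*Proof of Theorem 1.3.* If $\mu(\eta)\le3\eta$, take $\sigma=0$ and $y=\pm\eta e_1$ with an independent random sign. Then every hypothesis has loss at least $\eta^2\ge\mu(\eta)^2/9$. So assume $\mu(\eta)>3\eta$.

Let $\bar\chi$ be $\chi$ rounded down to a multiple of $\eta/(20\omega)$. It takes at most $n\le22/\eta$ values and has standard deviation at least $1/(4\omega)$. By Proposition 2.3, it suffices to show that an SQ algorithm cannot predict $Y=\bar\chi(u\cdot x)$ with squared error below $1/(64\omega^2)$. We use the hidden-direction argument of [FGRVX17, DKS17].

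A random choice gives a set $\mathcal U$ of $2^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}\le1/2$ in absolute value. Let $\mathcal D_u$ be the law of $(x,\bar\chi(u\cdot x))$. Let $\mathcal D_0$ be the product of its marginals, which does not depend on $u$. The likelihood ratio is
$$L_u(x,t)=\mathbb 1\{\bar\chi(u\cdot x)=t\}/\Pr[\bar\chi(g)=t].$$
For each $t$, the function $L_u-1$ has only Hermite terms of degree above $m$. Hence, in $L_2(\mathcal D_0)$,
$$\langle L_u-1,L_u-1\rangle\le n,\qquad|\langle L_u-1,L_{u'}-1\rangle|\le nd^{-m/4}\quad(u\ne u').$$

Suppose all tolerances are at least $\tau=7\eta^{-1/2}d^{-m/8}$, so that $\tau^2\ge2nd^{-m/4}$. Consider a query $q$ with $|\langle q,L_u-1\rangle|>\tau$ for exactly $a$ vectors $u$. Summing with the appropriate signs and applying Cauchy–Schwarz gives
$$a^2\tau^2\le an+a^2nd^{-m/4}.$$
Thus $a\le2n/\tau^2\le d^{m/4}$.

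Fix the algorithm's coins, and answer its $Q$ queries by their expectations under $\mathcal D_0$. These answers are legal for all but $Qd^{m/4}$ vectors $u$, and they produce a single hypothesis. For distinct $u,u'\in\mathcal U$, the Hermite expansion gives
$$\|\bar\chi(u\cdot x)-\bar\chi(u'\cdot x)\|_{L_2}^2\ge2(1-|u\cdot u'|)\operatorname{Var}\bar\chi\ge1/(16\omega^2).$$
So this hypothesis has squared error below $1/(64\omega^2)$ for at most one $u$.

Against the oracle that gives these answers whenever they are legal, the success probability for a random $u\in\mathcal U$ is at most $(Qd^{m/4}+1)/|\mathcal U|$. Since $m\le d^{1/3}$, success with probability $2/3$ forces $Q\ge2^{\Omega(\sqrt d)}$. ∎

### 3.1 Correcting a Sine Wave and Proof of Proposition 3.1

*Proof of Proposition 3.1.* Put $\ell=2\pi/\omega$ and $r=e^{-\omega^2/20}$. The letter $K$ denotes quantities bounded by $e^{Cm}$, where $C$ is absolute and independent of $C_0$. For large $C_0$ we have $\ell\le1$, and every product $Kr$ below is at most $1/(100\omega)$.

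*Step 1: estimates.* Let $\psi_j=\mathrm{he}_j\varphi=(-1)^j\varphi^{(j)}/\sqrt{j!}$ and $\Psi_j=-\psi_{j-1}/\sqrt j$, so that $\Psi_j'=\psi_j$. Write $\psi,\Psi$ for the vectors with entries $j=1,\dots,m$. Cauchy's estimate on a circle of radius $\sqrt j$ gives
$$|\psi_j(a+ib)|\le e^{j-a^2/4+b^2}. \tag{6}$$
Let $f$ be an entry of $\Psi$ or of $\psi\psi^\top$. Then $|f(a+ib)|\le Ke^{-a^2/4+2b^2}$. Shifting the contour by $|\xi|/4$ bounds its Fourier transform at $\xi$ by $Ke^{-\xi^2/8}$. By Poisson summation, on the strip $|\operatorname{Im}t|<1$,
$$\Big|\ell\sum_{n\in\mathbb Z}f(t+n\ell)-\int_{\mathbb R} f\Big|\le K\sum_{n\ne0}e^{-n^2\omega^2/8+|n|\omega}\le Kr^2. \tag{7}$$

Let $\Gamma=\int_{\mathbb R}\psi\psi^\top$. For a real unit vector $c$, put $p=\sum_jc_j\mathrm{he}_j$. The three-term recurrence gives $\mathbf E[g^2p(g)^2]\le4(m+1)$. By Jensen's inequality for the probability density $p^2\varphi$,
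$$c^\top\Gamma c=\mathbf E[p(g)^2\varphi(g)]\ge(2\pi)^{-1/2}e^{-2(m+1)}.$$
Hence $\|\Gamma^{-1}\|\le K$.

*Step 2: a fixed point.* For $t$ in the strip and $c\in\mathbb C^m$ with $|c|\le r$, put $t_n=t+n\ell$ and
$$\Phi(c,t)=\ell\sum_n\Psi\big(t_n+c^\top\psi(t_n)\big)-\int_{\mathbb R}\Psi .$$
By (6), each displacement $c^\top\psi(t_n)$ has modulus at most $Kr$, and the series converges locally uniformly. Also $\ell\sum_n|\psi(t_n)|\le K$, and $|\psi'|\le K$ on $|\operatorname{Im}t|\le2$. Together with (7), these bounds give
$$|\Phi(0,t)|\le Kr^2,\qquad\|\partial_c\Phi(c,t)-\Gamma\|\le Kr .$$
Thus $c\mapsto c-\Gamma^{-1}\Phi(c,t)$ maps the ball $|c|\le r$ into itself and is a $\frac12$-contraction, uniformly in $t$. Its iterates from $0$ are holomorphic in $t$, $\ell$-periodic, and real for real $t$. Their limit $c(t)$ has the same properties and satisfies $\Phi(c(t),t)=0$.

*Step 3: the change of variable.* Let $T(t)=t+c(t)^\top\psi(t)$. We have $|T(t)-t|\le Kr$ on the strip. Cauchy's estimate then gives $|T'-1|\le Kr$ on $\mathbb R$, so $T$ is an increasing diffeomorphism of $\mathbb R$.

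Since $c$ is periodic, the identity $\Phi(c(t),t)=0$ says that $\sum_n\Psi(T(t+n\ell))$ is constant. Differentiating gives
$$\sum_n\psi\big(T(t+n\ell)\big)\,T'(t+n\ell)=0 .$$
For any bounded measurable $\ell$-periodic $F$ and $1\le j\le m$, it follows that
$$\mathbf E\big[F(T^{-1}(g))\,\mathrm{he}_j(g)\big]=\int_{\mathbb R}F(t)\,\psi_j(T(t))\,T'(t)\,dt=0 .$$

Define $\chi(g)=\sin(\omega T^{-1}(g))/(2\omega)$. The last display is the required moment condition, and the bounds on $|\chi|$ and $|\chi'|$ are immediate. Finally, $|2\omega\chi(g)-\sin\omega g|\le1/100$, while $\sin\omega g$ has variance $(1-e^{-2\omega^2})/2\ge0.49$. So $\chi(g)$ has standard deviation at least $1/(3\omega)$. ∎

### 3.2 Hardness for All Polynomial-Time Algorithms

We use the hardness of Continuous LWE, rescaled to the standard Gaussian.

**Fact 3.2 ([BRST21]).** Let $\omega=\sqrt{8\pi d}$ and $\beta=d^{-C}$ for a constant $C>0$. Consider samples $(x,\vartheta)$ with $x\sim\mathcal N(0,I_d)$, in two cases:

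- $\vartheta=\omega\,u\cdot x+\mathcal N(0,\beta^2)\bmod2\pi$, for a fixed, uniformly random unit vector $u$;
- $\vartheta$ is uniform and independent of $x$.

A polynomial-time algorithm that distinguishes these cases with constant advantage yields polynomial-time quantum algorithms for approximating GapSVP and SIVP within polynomial factors.

**Theorem 3.3 (Lattice Hardness).** Let $\mathcal K$ split and $\gamma\in(0,1)$. Suppose that a $\mathrm{poly}(d,1/\eta)$-time algorithm, for every $\sigma\in\mathcal M(\mathcal K)$ and whenever $\mathrm{OPT}\le\eta^2$, outputs with probability $2/3$ an efficiently evaluable $h$ with $\mathcal L(h)\le\eta^\gamma\mu(\eta)^2$. Then the cases of Fact 3.2 can be distinguished in polynomial time, given the $O(1)$ real parameters of Proposition 2.3 as advice.

*Proof.* Take $\eta=\beta=d^{-2/\gamma}$ with $d$ large. The random-sign example in the proof of Theorem 1.3 shows that such an algorithm can exist only if $\mu(\eta)>3\eta$. As in [SZB21], use $\chi(t)=\sin(\omega t)/\omega$ and $Y=\sin(\vartheta)/\omega$. Run the learner, within its time bound, on the instance of Proposition 2.3. Let $p$ be $\omega\tilde h$ clipped to $[-1,1]$.

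In the first case, $\|Y-\chi(u\cdot x)\|_{L_2}\le\beta/\omega\le\eta/2$. By (4), with probability $2/3$ we get $\mathbf E(p(x)-\sin\vartheta)^2\lesssim\omega^2\eta^\gamma=O(1/d)$. In the second case, this expectation is at least $1/2$ for every $p$. A constant number of fresh samples separates the two values. ∎

## 4 The Lower Bounds Are Tight

Let $\epsilon\in(0,1/4]$, $\delta=\sqrt\epsilon$, $\eta=\sqrt{\mathrm{OPT}+\epsilon}$ and $D=\lceil k/\delta^2\rceil$. Let $W^*$ be optimal and $F^*=\sigma(W^*x)$. We assume $d\ge2k$, since otherwise we can search a net of all weight matrices.

By translating the labels, assume $\sigma(0)=0$, so that $\mathbf E|F^*|^4\le3k^2$. Project the labels onto the ball of radius $M=2k/\delta$. This projection is nonexpansive and moves $F^*$ by at most $\delta$ in $L_2$. From now on, therefore,
$$|y|\le M,\qquad\|y-F^*\|_{L_2}\le2\eta .$$
A bound on $\|h-y\|_{L_2}$ transfers to the original labels with an additive $O(\eta)$.

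The learner for Theorem 1.4 only estimates expectations of explicit functions with polynomially bounded second moments, to inverse-polynomial accuracy. Each estimate takes one clipped statistical query, or polynomially many fresh samples. The analysis holds for any estimates of the stated accuracy.

### 4.1 Finding a Correlated Direction

For a $k$-dimensional subspace $V$, define
$$\mathrm{err}(V)=\|F^*-\mathbf E[F^*\mid x_V]\|_{L_2},\qquad x_\perp=P_{V^\perp}x,\qquad B=W^*P_{V^\perp}.$$
Let $U\subseteq V^\perp$ be spanned by the right singular vectors of $B$ with singular value at least $\delta$.

**Algorithm 1: Direction$(V)$.** With probability $1/2$ perform Step 1, and otherwise perform Steps 2–4. All directions are unit vectors in $V^\perp$.

1. Stack the matrices $\mathbf E[\mathrm{he}_\alpha(x_V)\,y\,x_\perp^\top]$, for multi-indices $|\alpha|<D$, vertically. Compute an estimate $\hat C$ with Frobenius error $\delta$, and return a top right singular vector.
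2. Estimate the part of $\mathbf E[y\mid x_V]$ of degree below $D$ to $L_2$ error $\delta$. Project its values onto the ball of radius $M$, and call the result $h$. Let $Z=\mathbf E|y-h|^2$, and let $\pi$ have density $|y-h|^2/Z$ with respect to $\mathcal D$.
3. Set $N=\lceil2M^2/\delta^2\rceil$, $\tau=1/(8N)$ and $w_0=1$. For $i=0,\dots,N-1$, estimate $Q_i=\mathbf E_\pi[w_ix_\perp x_\perp^\top]$ to operator-norm error $1$. Let $e_i$ be a top eigenvector of the estimate, and let $\lambda_i$ be the larger of its eigenvalue and $1$. Set $w_{i+1}=w_i\exp(-\tau(e_i\cdot x)^2/\lambda_i)$.
4. Return $e_i$ for a uniformly random $i$.

Step 3 needs only inverse-polynomial accuracy when $Z\ge\delta^2$, which is the only case we use. Otherwise the output may be arbitrary.

**Lemma 4.1.** There is a constant $K_0$ such that, if $\mathrm{err}(V)\ge K_0\mu(\eta)$, then Algorithm 1 returns $e$ with $|P_Ue|\ge1/4$ with probability at least $1/4$.

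*Proof.* Let $F=\sigma(W^*(P_V+P_U)x)$, $\bar F=\mathbf E[F\mid x_V]$ and $g=x_U$. Then $\|F-F^*\|_{L_2}\le\sqrt k\delta$, so $\|y-F\|_{L_2}\lesssim\eta$. For large $K_0$ this also shows $U\neq\{0\}$. Put
$$s(x_V)=\|\mathbf E[Fg^\top\mid x_V]\|_F,\qquad S^2=\mathbf Es^2 .$$
We choose a large constant $K_1$, and then $K_0$ sufficiently larger.

*Case I: $S\ge K_1\eta$.* Let $C$ be the matrix of Step 1 with $F$ in place of $y$. Its rows lie in $U$, so its rank is at most $k$. By (1), $\|C\|_F^2\ge S^2-\delta^2$. By Bessel's inequality, $\|\hat C-C\|_F\lesssim\eta$. Hence $\|C\|\ge4\|\hat C-C\|$, and the vector returned in Step 1 satisfies
$$\|C\|\,|P_Ue|\ge|Ce|\ge\|C\|-2\|\hat C-C\|\ge\|C\|/2 .$$

*Case II: $S<K_1\eta$.* By (1), before projection the estimate in Step 2 is within $O(\eta)$ of $\mathbf E[y\mid x_V]$. Projection cannot increase this distance. Therefore
$$y-h=(F-\bar F)+\zeta,\qquad\|\zeta\|_{L_2}\lesssim\eta .$$
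For large $K_0$, it follows that
$$Z\ge K_0^2\mu(\eta)^2/4\ge\delta^2,\qquad\|F-\bar F\|_{L_2}^2\le2Z,\qquad2\|\zeta\|_{L_2}^2\le Z/64 .$$
Let $r_0^2=202k$. Applying Proposition 2.4 for each $x_V$, and then (2), gives
$$\mathbf E\big[|F-\bar F|^2\,\mathbb 1\{|g|\le r_0\}\big]\lesssim\mathbf E\mu(s)^2\le(1+K_1^2)\mu(\eta)^2 .$$
Hence $\pi(|g|\le r_0)\le1/4$.

We now track the mass of $w_i\pi$. Since $1-e^{-t}\le t$, each iteration removes at most $\tau(\lambda_i+1)/\lambda_i\le2\tau$, and all iterations together remove at most $1/4$. So mass at least $1/2$ always remains on $\{|g|>r_0\}$. This gives $\|Q_i\|\ge r_0^2/(2k)=101$ and $\lambda_i\ge100$.

Conversely, $1-e^{-t}\ge t-t^2/2$ and $\mathbf E_\pi(e_i\cdot x)^4\le12M^2/\delta^2$. So each iteration removes at least $0.99\tau-6\tau^2M^2/\delta^2\ge\tau/2$.

Write $\pi=\pi_1+\pi_2$, where $\pi_1$ has density $\min(|y-h|^2,2|F-\bar F|^2)/Z$. The density of $\pi_2$ is at most $2|\zeta|^2/Z$, so its mass is at most $1/64$. Call iteration $i$ *bad* if $|P_Ue_i|<1/4$. The variable $(e_i-P_Ue_i)\cdot x$ is independent of $F-\bar F$. In a bad iteration, therefore,
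$$\int w_i(e_i\cdot x)^2\,d\pi_1\le2|P_Ue_i|^2\|Q_i\|+\frac{4\|F-\bar F\|_{L_2}^2}{Z}\le\frac{\lambda_i+1}8+8\le\frac{\lambda_i}4 .$$
Such an iteration removes at most $\tau/4$ from $\pi_1$, and thus at least $\tau/4$ from $\pi_2$. So at most $1/(16\tau)=N/2$ iterations are bad.

In each case, the appropriate branch is chosen with probability $1/2$. ∎

### 4.2 Random Updates and Proof of Theorem 1.4

**Algorithm 2: One Run.** Start with $W_0=10\,[I_k\ \ 0]$ and $L_0=10I_k$. For $t=0,\dots,T$, where $T=O(\log(1/\delta))$:

1. Record a $k$-dimensional subspace $V_t$ containing the rows of $W_t$.
2. With probability $1/2$, let $e$ be a random member of an orthonormal basis of $V_t$. Otherwise let $e=\text{Direction}(V_t)$.
3. Draw $\xi\in\mathbb R^k$ and $G\in\mathbb R^{k\times k}$ with independent standard Gaussian entries. Set $W_{t+1}=W_t+L_t\xi e^\top$ and $L_{t+1}=L_tG$.

Put $\Delta_t=W^*-W_t$ and $\Sigma_t=\Delta_t\Delta_t^\top+\delta^2I$. Call time $t$ *calibrated* if $\frac12L_tL_t^\top\preceq\Sigma_t\preceq2L_tL_t^\top$. Time $0$ is calibrated, since $81I\preceq\Sigma_0\preceq122I$.

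**Lemma 4.2.** There are constants $c_1,p_0>0$ with the following property. Suppose time $t$ is calibrated and $\mathrm{err}(V_t)\ge K_0\mu(\eta)$. Then, with conditional probability at least $p_0$, time $t+1$ is calibrated and $\det\Sigma_{t+1}\le(1-c_1)\det\Sigma_t$.

*Proof.* Drop the index $t$, and let $a=\Sigma^{-1/2}\Delta e$, so that $|a|\le1$. We first show that $|a|^2\ge1/(64k)$ with probability at least $1/(8k)$.

If $\|\Sigma^{-1/2}\Delta P_V\|^2\ge1/2$, then one of the basis vectors of $V$ gives $|a|^2\ge1/(2k)$. Otherwise $\Delta P_V\Delta^\top\preceq\Sigma/2$. Since $\Delta P_{V^\perp}=B$, this implies $\Sigma\preceq2(BB^\top+\delta^2I)$. For $e\perp V$ we then have
$$|a|^2\ge\tfrac12e^\top B^\top(BB^\top+\delta^2I)^{-1}Be\ge\tfrac14|P_Ue|^2,$$
and Lemma 4.1 applies.

Fix such an $e$. The vector $b=\Sigma^{-1/2}L\xi$ is Gaussian with covariance between $I/2$ and $2I$, and
$$\Sigma^{-1/2}\Sigma_{t+1}\Sigma^{-1/2}=I-ab^\top-ba^\top+bb^\top .$$
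At $b=a/2$, the right side equals $I-\frac34aa^\top$. With constant probability, $b$ is close enough to $a/2$ that the right side has eigenvalues in $[1/8,2]$ and determinant at most $1-1/(128k)$.

In that event, $X=L^{-1}\Sigma_{t+1}L^{-\top}$ has eigenvalues in $[1/16,4]$. With constant probability, $G$ is close enough to $X^{1/2}$ that $\frac12GG^\top\preceq X\preceq2GG^\top$. This is calibration at time $t+1$. ∎

*Proof of Theorem 1.4.* We have $\det\Sigma_0\le122^k$, and always $\det\Sigma_t\ge\delta^{2k}$. For a suitable $T=O(\log(1/\delta))$, the conclusion of Lemma 4.2 therefore cannot hold $T$ times in a row. So, with probability at least $p_0^T=\delta^{O(1)}$, a run records a subspace with $\mathrm{err}(V)<K_0\mu(\eta)$. We perform $(1/\delta)^{O(1)}$ runs, so that this happens with probability at least $0.9$.

For each recorded $V$, choose $O\in\mathbb R^{d\times k}$ with orthonormal columns orthogonal to $V$. List a Frobenius $\delta$-net of the matrices of norm at most $1$ whose rows lie in $V+\operatorname{range}O$. This net has size $(1/\delta)^{O(k^2)}$. Estimate the loss of every listed matrix to within $\delta^2$, and return the best.

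To see that the list contains a good matrix, take $V$ with $\mathrm{err}(V)<K_0\mu(\eta)$ and define
$$W'=W^*P_V+(BB^\top)^{1/2}O^\top .$$
The pairs $(x_V,W'x)$ and $(x_V,W^*x)$ have the same law. Thus $\|W'\|\le1$, and both $\sigma(W'x)$ and $F^*$ are at distance $\mathrm{err}(V)$ from $\mathbf E[F^*\mid x_V]$. The net point $W$ nearest to $W'$ satisfies
$$\|\sigma(Wx)-y\|_{L_2}\le\delta+2\,\mathrm{err}(V)+2\eta\lesssim\mu(\eta).\qquad∎$$

### 4.3 Trading Time for Error

The factor $1/m$ in Theorem 1.3 cannot be improved in general. Section 5 shows that the full monotone class has $\mu(\eta)^2=\Theta(\eta)$ when $k\ge2$, so the following bound matches it.

**Proposition 4.3.** Suppose $\mathcal K$ consists of PSD matrices. For every $m\ge1$, an improper SQ learner of complexity $d^{O(m)}(1/\epsilon)^{O(k)}$ achieves loss $O(\eta^2+\eta/m)$.

*Proof.* Estimate $\mathbf E[yx^\top]$ by $\hat C$ with Frobenius error $\delta$. Let $V$ be a $k$-dimensional subspace containing the rows of $\hat C$, so that $\langle\hat C,B\rangle=0$. Put $J=\nabla\sigma(W^*x)$. Using $J^2\preceq J$, Stein's lemma and Bessel's inequality,
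$$\mathbf E\|JB\|_F^2\le\mathbf E\operatorname{tr}(B^\top JB)=\langle\mathbf E[F^*x^\top]-\hat C,\,B\rangle\le3\sqrt k\,\eta .$$
Consider the polynomials of degree below $D$ in $x_V$ and below $m$ in $x_\perp$. By (1), the squared distance from $F^*$ to this space is at most $\delta^2+3\sqrt k\,\eta/m$. The space has an orthonormal Hermite basis of size $D^kd^{O(m)}$. Estimate the projection of $y$ onto it to $L_2$ error $\delta$, and output the result. ∎

## 5 The Modulus of Monotone Activations

We now compute $\mu$ for the classes in Corollary 1.5. For $q\in[1,2]$, let $\mathcal K^{(q)}$ be the convex hull of $0$ and the PSD matrices
$$M_\beta=\frac14\begin{pmatrix}1&\beta\\ \beta&2\beta^q\end{pmatrix},\qquad0\le\beta\le1 .$$
Both $\mathcal K_A$ and $\mathcal K^{(q)}$ split, by Lemma 2.2.

**Proposition 5.1.**

1. If $A$ is finite, then $\mathcal K_A$ has $\mu(\eta)\le C_A\eta$.
2. Every $\mathcal K_A$ has $\mu(\eta)\le\eta+\sqrt\eta$. If $A$ contains two points at distance $\sqrt{2\eta}$, then $\mu(\eta)\ge\sqrt{\eta/2}$.
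3. The set $\mathcal K^{(q)}$ has $\mu(\eta)=\Theta(\eta^{1/q})$ for $\eta\le1$.

*Proof.* For the upper bounds, let $H,H',v$ be feasible in Definition 1.2, with $v\ne0$.

(1) There are finitely many patterns $(\operatorname{sign}(a\cdot v))_{a\in A}$ in $\{-1,0,1\}^A$. Fix a unit representative $p$ of each. Let $1/\Lambda$ be the least nonzero value of $|a\cdot p|$ over all $a$ and all representatives. Write $H=\sum_ac_aaa^\top$ with $c_a\ge0$. For the representative of $v$,
$$p\cdot Hv=\sum_ac_a|a\cdot p|\,|a\cdot v|\ge|Hv|/\Lambda .$$
Likewise $p\cdot H'v\ge0$. Hence $|Hv|\le\Lambda\,p\cdot(H+H')v\le\Lambda\eta$.

(2) We have $|Hv|^2\le v^\top Hv\le v^\top(H+H')v\le\eta$. For the lower bound, let $|a-a'|=t=\sqrt{2\eta}$. Take $H=aa^\top$, $H'=a'a'^\top$ and $v=(a-a')/t$. Then $a\cdot v=-a'\cdot v=t/2$, so $|(H+H')v|=\eta$ and $|Hv|=t/2$.

(3) Take $H=M_0$, $H'=M_\beta$ and $v=(-\beta/4,1/2)$. Then $|(H+H')v|\le\beta^q$ and $|Hv|=\beta/16$, which gives the lower bound.

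For the upper bound, write $H+H'=\left(\begin{smallmatrix}c&b\\b&a\end{smallmatrix}\right)$. We may assume $c>0$, and we put $\beta=b/c\le1$. We have $a\le2b$, and Jensen's inequality gives $a\ge2c\beta^q$. The entries of $H$ are nonnegative and bounded by those of $H+H'$. Since $|cv_1+bv_2|\le\eta$,
$$|Hv|\le2c|v_1|+3b|v_2|\le2\eta+5b|v_2| .$$
Subtracting $\beta$ times the first coordinate of $(H+H')v$ from the second gives $(a-c\beta^2)|v_2|\le2\eta$. Hence $c\beta^q|v_2|\le2\eta$. As $c|v_2|\le1$, we conclude that $b|v_2|\le(c|v_2|)^{1/q}\beta\le(2\eta)^{1/q}$. ∎

*Proof of Corollary 1.5.* (1) If $\mu(\eta)=O(\eta)$, apply Theorem 1.4 and rescale $\epsilon$. Conversely, a learner with ratio $C$, run with $\epsilon=\eta^2$, has loss at most $(C+1)\eta^2$ whenever $\mathrm{OPT}\le\eta^2$. Theorem 1.3 applies to it with
$$m=\Big\lfloor\frac{c\,\mu(\eta)^2}{(C+1)\eta^2}\Big\rfloor ,$$
provided $m\ge1$. If $\mu(\eta)/\eta$ is unbounded, so is $m$. Fixing $\eta$ and letting $d\to\infty$ then rules out every polynomial bound.

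(2) The finite case is Proposition 5.1(1). An infinite $A$ contains arbitrarily close pairs of points. For the corresponding values of $\eta$, the choice above gives $m=\Omega(1/\eta)=\Omega(1/\sqrt\epsilon)$, with a constant depending on $C$. The upper bound is Proposition 4.3 with $m=\lceil1/\sqrt\epsilon\rceil$.

(3) Apply Theorems 1.3 and 1.4 to $\mathcal K^{(1/\theta)}$. The constant in the lower bound depends on the degree of the learner's polynomial complexity. ∎

## 6 Conclusions and Open Problems

For every splitting Jacobian set, the cancellation modulus determines the error of efficient SQ learning up to constants. The constant-factor guarantee of [ZWDD25] extends to activations that are monotone along finitely many axes, and to no infinite set of axes.

Two questions remain. For sets that do not split, the modulus can overestimate the difficulty, and we do not know what should replace it. Our constants and exponents also depend on $k$. It would be interesting to find the best ratio for softmax in time polynomial in the number of classes.
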